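\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\Fr}{_{\mathrm F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\fg}{\mathfrak g}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Rhythmic synapses make dense random patterns locally stable\\ at any load below the storage capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of $N$ graded neurons can hold about $N$ dense random patterns as fixed points, but Cohen and Lengyel found that the minimal-norm weights doing so lose stability at a lower load. We prove that this loss can be undone by letting the weights oscillate. We consider patterns with independent, identically distributed entries and bounded positive gains, under moment and non-degeneracy conditions. For every load $\alpha<1$, with high probability, a periodic zero-mean modulation of the minimal-norm weights makes all patterns locally exponentially stable. The patterns remain exact fixed points throughout the cycle, and no neurons or self-couplings are added. The period can be prescribed, and the convergence rate can be brought arbitrarily close to the best one possible without self-couplings. The number of phases per cycle, the norm of the weights and the transient amplification are bounded independently of $N$. The modulation is computed from the pseudo-inverse weight matrix, without access to individual patterns. We also show that if the gains fill an interval, then above an explicit load smaller than one such uniform stability requires a persistent modulation of extensive size.

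\vspace{3pt}
Significance statement: Storing a memory as a fixed point of a neural circuit does not make it retrievable, because the fixed point may be unstable. We show that in a standard model, rhythmic changes in synaptic strength can close the whole gap between what can be stored and what can be held locally stable. The rhythm passes error signals through the neurons and thereby lets the circuit use the neural gains of whichever memory is being recalled. This gives oscillations a precise computational role.

\vspace{3pt}
\noindent auto-associative memory $|$ dynamical stability $|$ neural oscillations $|$ vibrational control $|$ random matrices
\end{abstract}

\maketitle

\noindent An attractor network recalls a memory by relaxing to it, so every stored pattern has to be both a fixed point and stable \cite{hopfield}. The Gardner approach counts how many fixed points a network can be given \cite{gardner,schonsberg}, and numerical optimization can make graded patterns stable \cite{festa}. Cohen and Lengyel \cite{cl} studied the two requirements together. For dense patterns, fixed points exist up to a load of $\alpha_{\mathrm C}=1$ pattern per neuron. According to their random-matrix approximation and simulations, however, the minimal-norm network becomes unstable at a smaller load $\alpha_{\mathrm S}$, which vanishes for most activation functions that are far from threshold-linear. This raises the question of whether the memories between $\alpha_{\mathrm S}$ and $\alpha_{\mathrm C}$ are necessarily lost.

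These studies keep the weights constant during recall. In the hippocampus, synaptic transmission varies with the phase of the theta rhythm \cite{wyble,hasselmo}. In control theory, periodic coefficients are a classical means of stabilization \cite{meerkov,brockett}, also for networks \cite{nobili}, and periodic controllers can stabilize several systems at once \cite{kpt}. Those results concern systems of fixed dimension. A memory network presents a number of Jacobians that grows with their dimension, and a useful rhythm must stabilize all of them without becoming stronger or more intricate as the network grows.

Here we show that such a rhythm exists at every load below $\alpha_{\mathrm C}$, for random patterns with bounded gains that satisfy the moment and non-degeneracy conditions stated below. It moves the weights within the solution set of the fixed-point problem of Ref.~\cite{cl}, and its time average is the minimal-norm solution itself. A complementary bound shows that, when the gains fill an interval and the load is high, stability uniform in $N$ cannot be obtained without substantial modulation.

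\section*{Network model with modulated weights}

We measure time in units of the membrane time constant and study
\begin{equation}\label{eq:dyn}
\dot{\mathbf v}=-\mathbf v+W(t)\,h(\mathbf v),\qquad \mathbf v\in\mathbb R^N ,
\end{equation}
where the activation function $h\in C^1$ acts on each coordinate. There are $P=\lfloor\alpha N\rfloor$ patterns, whose voltages $v_i^\mu$ are independent copies of a random variable $v$. We write $r=h(v)$ for the rate, $d=h'(v)$ for the gain, and $\av\cdot$ for the average over $v$. The $N\times P$ matrices of voltages and rates are $V$ and $R$, and $D_\mu=\diag(h'(v^\mu_i))$. We assume:
\begin{itemize}
\item[(A1)] The gain is positive and bounded. The variables $v$, $r$ and $1/d$ have finite moments of all orders, $\av r>0$, and the covariance matrix $S$ of $(r,v)$ is nonsingular.
\item[(A2)] For every $z\in\mathbb C$, the random variables $z\av r-\av v\,d$ and $zr-dv$ are linearly independent.
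\end{itemize}
The model of Ref.~\cite{cl} has log-normal rates and
\begin{equation}\label{eq:h}
h(v)=\Big[\frac\sigma\pi\ln\big(1+e^{\pi(v-\theta)/\sigma}\big)\Big]^n,\qquad \sigma,n>0 .
\end{equation}
It satisfies both assumptions for every threshold $\theta$ except the one at which $\av v=0$, provided that for $n>1$ the rate distribution is truncated at some maximal rate (Methods~1).

We call $W$ \emph{feasible} if $WR=V$. If $W(t)$ is feasible at all times, every pattern is a constant solution of Eq.~\eqref{eq:dyn}. Small deviations from pattern $\mu$ then obey
\begin{equation}\label{eq:lin}
\dot{\mathbf x}=\big(-I+W(t)D_\mu\big)\,\mathbf x ,
\end{equation}
and we denote the propagator of this equation by $\Phi_\mu(t,s)$. With $R^\dagger$ the pseudo-inverse and $\Pi=I-RR^\dagger$, the feasible matrix of least Frobenius norm among those with zero diagonal is \cite{cl}
\begin{equation}\label{eq:Wstar}
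W^*=VR^\dagger-\diag(\gamma)\,\Pi,\qquad \gamma_i=(VR^\dagger)_{ii}/\Pi_{ii}.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|\Fr$ is the Frobenius norm, and $\tr$ is the trace $\Tr$ divided by the dimension.

\section*{Stability up to the storage capacity}

\begin{theorem}\label{th:main}
Assume (A1) and (A2). Fix a load $\alpha\in(0,1)$, a period $T>0$ and $\varepsilon\in(0,1)$. There are a constant $K$ and times $0=t_0<\dots<t_k=T$, all independent of $N$, such that the following holds with probability tending to one as $N\to\infty$. There is a $T$-periodic $W(t)$, constant on each $[t_{j-1},t_j)$, for which:
\begin{itemize}
\item[(i)] at every time, $W(t)$ is feasible, has zero diagonal, and satisfies $\|W(t)\|\le K$;
\item[(ii)] the average of $W(t)$ over a period is $W^*$;
\item[(iii)] for all $\mu\le P$ and $t\ge s$, $\ \|\Phi_\mu(t,s)\|\le K e^{-(1-\varepsilon)(t-s)}$.
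\end{itemize}
Moreover, $W(\cdot)$ can be taken to be a function of the matrix $VR^\dagger$ and of random variables independent of the patterns.
\end{theorem}

The range of loads cannot be extended past $\alpha_{\mathrm C}=1$. The rate cannot exceed one, because a zero diagonal forces $\det\Phi_\mu(t,s)=e^{-N(t-s)}$. Some condition like (A2) is also needed. For a pure power law $h(v)=v^n$ one has $W(t)D_\mu\mathbf v^\mu=n\mathbf v^\mu$ for every feasible $W(t)$, so the instability at $n>1$ noted in Ref.~\cite{cl} survives any modulation.

By (iii), every pattern is a locally exponentially stable solution of Eq.~\eqref{eq:dyn}. If $h'$ is Lipschitz, the nonlinear remainder is $O(\|\mathbf x\|^2)$, so each basin contains a Euclidean ball of radius independent of $N$. The theorem also covers the rate form $\dot{\mathbf r}=-\mathbf r+h(W(t)\mathbf r)$, whose linearized propagator is $e^{s-t}I+\int_s^tD_\mu\Phi_\mu(t,u)W(u)e^{s-u}\,du$.

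\section*{Mechanism of stabilization}

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the rate patterns. The vector $Q\T h(\mathbf v)$ is an error signal that vanishes at every memory. Near pattern $\mu$ it equals $Q\T D_\mu\mathbf x$ to first order. Although it has only $N-P$ components, its time course reveals every rate perturbation, uniformly in $N$ (Methods~3 and~7). Hence there is a feedback matrix $F$ for which $W^*+FQ\T$ stabilizes the pattern (Methods~4). The difficulty is that this $F$ depends on $D_\mu$, and so on which memory is being recalled.

The neurons themselves supply this dependence. Suppose that $XR=X'R=0$, and add four brief pulses $X,X',-X,-X'$ to the weights. They cancel on average and leave the patterns untouched, but to second order they act on perturbations as the commutator of $XD_\mu$ and $X'D_\mu$. The error injected by one pulse has passed through the neurons, and been multiplied by their gains, before the next pulse reads it. Nested commutators produce higher-order polynomials in $D_\mu$. We show that they approximate the required feedback, with a number of pulses that does not depend on $N$ (Methods~5 and~6). One sequence of weights therefore applies a different feedback to each memory.

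\section*{Modulation required at high load}

Let $\ell(d)\in\mathbb R^2$ be the unit vector in the direction $S^{1/2}(1,-d)\T$, and put
\begin{equation}\label{eq:abar}
\bar\alpha=\big\|\av{\ell(d)\,\ell(d)\T}\big\| .
\end{equation}
The matrix has trace one, so $\bar\alpha<1$ unless the gain is constant.

\begin{theorem}\label{th:need}
Assume (A1), and that the support of $d$ is an interval of positive length. Fix $\alpha\in(\bar\alpha,1)$ and $K\ge1$, and let $t_*=K\ln(4K)$. There is $c>0$ such that the following holds with probability tending to one. Let $W(t)$ be any piecewise continuous feasible weights, periodic or not and with any diagonal, such that $\|W(t)\|\le K$ and $\|\Phi_\mu(t,s)\|\le Ke^{-(t-s)/K}$ for all $\mu$ and $t\ge s$. Then for every $s$,
\begin{equation}\label{eq:need}
\max_{0\le t\le t_*}\Big\|\int_s^{s+t}\big(W(u)-\bar W_s\big)\,du\Big\|\Fr\ \ge\ c\sqrt N ,
\end{equation}
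where $\bar W_s$ is the average of $W$ over $[s,s+t_*]$.
\end{theorem}

The proof is in the Appendix, and we have not tried to optimize $\bar\alpha$. For fixed $K$, Eq.~\eqref{eq:need} excludes modulations that are very weak, very fast or very slow, and in particular constant weights. It also excludes modulations confined to a fixed subspace of dimension $o(N)$, such as a rhythm in the strength of uniform inhibition.

\section*{Discussion}

The stability transition of Ref.~\cite{cl} favors nearly linear neurons with negative thresholds. Under (A1) and (A2), a modulated network needs neither property for local stability. Sublinear, linear and supralinear neurons all reach the same limiting load, $\alpha=1$. Moreover, the network of Theorem~\ref{th:main} and the minimal-norm network have identical mean connectivity. In a rhythmic circuit, therefore, the stability of a memory cannot be inferred from time-averaged synaptic strengths.

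The closest method we know is ensemble control, in which Lie brackets generate polynomials in an unknown scalar parameter \cite{li}. Here the unknown is a diagonal matrix of growing size that does not commute with the weights. The modulation must also annihilate the patterns and have zero diagonal and zero mean. We obtain bounds independent of $N$ by carrying out the whole construction in one Banach algebra that contains all network sizes.

We have not estimated $K$ or $k$. They may be very large near $\alpha=1$, and we do not claim that the waveform is physiological. The weights need not obey Dale's law, and we give no local rule for learning them. Like Ref.~\cite{cl}, we treat local stability and do not establish basins of radius proportional to $\sqrt N$. Finally, Theorem~\ref{th:need} does not exclude constant weights whose norm, transient amplification or relaxation time diverges with $N$.

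\section*{Materials and methods}

\subsection*{1. Assumptions for the soft-rectified power law}

For Eq.~\eqref{eq:h}, put $y=r^{1/n}$. Then $d=ny^{n-1}(1-e^{-\pi y/\sigma})$ and $v=\theta+\frac\sigma\pi\ln(e^{\pi y/\sigma}-1)$. The gain is bounded if $n\le1$ or $r$ is bounded. Both $|v|$ and $1/d$ are bounded by polynomials in $r$ and $1/r$, and $h$ is not affine on any interval. This gives (A1). The support of $d$ is an interval of positive length.

If $\av v\ne0$, the first variable in (A2) is nonzero. A linear dependence would then give $z(h(v)-a\av r)=h'(v)(v-a\av v)$ on an interval, for some $a\in\mathbb C$, and by analyticity on all of $\mathbb R$. Letting $v\to-\infty$ gives $za=0$. Thus $z=(v-a\av v)h'(v)/h(v)$ for all $v$, which is impossible because $h'/h\to n\pi/\sigma$ as $v\to-\infty$.

\subsection*{2. Deterministic conditions}

Methods~2--6 are deterministic. Fix $\kappa\ge1$ and write $\bar d=\av d$. For each large $N$, fix:
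\begin{itemize}
\item a multiple $m\ge N/\kappa$ of $6$;
\item a cover of $\{1,\dots,N-P\}$ by at least two and at most $\kappa$ \emph{groups} of size $m$, the first of which is disjoint from all the others;
\item a partition of the neurons into at most $\kappa$ \emph{blocks}, with coordinate projections $E_b$.
\end{itemize}
A \emph{circuit} consists of an $N\times N$ matrix $W$ with zero diagonal, an $N\times(N-P)$ matrix $Q$ with orthonormal columns, and a sequence $U_1,U_2,\ldots\in SO(m)$. A \emph{case} is a circuit together with a positive diagonal matrix $D$. Let $Q_a$ consist of the columns of $Q$ in group $a$, and set
\[
A=WD,\qquad C=Q\T D,\qquad C_a=Q_a\T D .
\]
We consider cases with the following properties.
\begin{itemize}
\item[(R1)] $\|W\|$, $\|D\|$ and $\tr D^{-2}$ are at most $\kappa$.
\item[(R2)] $\|(z-DW)y\|+\|Q\T y\|\ge\|y\|/\kappa$ for all $z\in\mathbb C$ and $y\in\mathbb C^N$.
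\item[(R3)] $\|[Q_1,Q_a]\T D\,[Q_1,Q_a]-\bar dI\|\le\bar d/4$ for all $a\ne1$.
\item[(R4)] $E_bQ_aQ_a\T E_b\succeq E_b/\kappa$ for all $a,b$.
\end{itemize}
A fifth condition is added in Methods~4. ``Bounded'' and ``uniformly'' refer to all such cases and all $N$. The letter $c$ denotes positive constants with this uniformity.

\subsection*{3. Observability of perturbations}

The next lemma is a dimension-free Hautus test. Results of this kind are known for operators on Hilbert space \cite{takahashi}, and we include a short proof.

\begin{lemma}\label{le:obs}
Let $M,L$ be real matrices of norm at most $\lambda$ such that $\|(z-M)y\|+\|Ly\|\ge\|y\|/\lambda$ for all complex $z,y$. Then $\int_0^1\|Le^{tM}y\|^2dt\ge c(\lambda)\|y\|^2$, where $c(\lambda)>0$ does not depend on the dimensions.
\end{lemma}

\begin{proof}
Let $\|y\|=1$, $s=4\lambda^2$ and $w_j=s^j\|M^jy\|^2/j!$. Let $z$ be a circular complex Gaussian with $\E|z|^2=1/s$, and put $f=e^{s\bar zM}y$. From $\E z^i\bar z^j=\delta_{ij}\,j!/s^j$ we get
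\[
\E\|f\|^2=\sum_jw_j,\qquad \E\|zf\|^2=\frac1s\sum_j(j+1)w_j,\qquad \E\|Mf\|^2=\E\,(zf)^*Mf=\frac1s\sum_jjw_j .
\]
Hence $\E\|(z-M)f\|^2=\E\|f\|^2/s$. The hypothesis gives $\|(z-M)f\|^2+\|Lf\|^2\ge2\|f\|^2/s$, so
\begin{equation}\label{eq:fock}
\sum_j\frac{s^j}{j!}\|LM^jy\|^2=\E\|Lf\|^2\ge\frac1s .
\end{equation}
Suppose that the integral tended to zero along a sequence of triples $(M,L,y)$. For any unit vectors $u$, the entire functions $u^*Le^{tM}y$ are locally uniformly bounded and tend to zero in $L^2[0,1]$. By Montel's theorem and the identity theorem, all their derivatives at $0$ tend to zero. Thus $\|LM^jy\|\to0$ for each $j$, which contradicts Eq.~\eqref{eq:fock} by dominated convergence.
\end{proof}

The hypothesis persists, with a larger $\lambda$, when $M$ is replaced by $-M$, or by $M+FL$ with $F$ bounded.

\subsection*{4. A feedback that depends on the gains}

We construct a stabilizing feedback $F$ with $\Tr FC=0$. The trace condition is needed because the modulation has zero diagonal. The construction adapts Bass's use of Gramians for stabilization. Write $\sym X=X+X\T$.

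First let $M=DW+(\kappa^2+1)I$ and $H_0=\int_0^\infty e^{-tM\T}QQ\T e^{-tM}dt$. Then $\sym(H_0M)=QQ\T$, and $H_0\succeq cI$ by (R2) and Lemma~\ref{le:obs}. So $\sym(H_0DW)\preceq QQ\T-c_0I$ for a constant $c_0>0$. Put $H_1=DH_0D+\eta I$ with $\eta=c_0\varepsilon/(2\kappa^2)$. Since $\sym(WD)\preceq\frac\varepsilon2I+\frac{2\kappa^2}\varepsilon D^2$,
\[
\sym(H_1A)\preceq C\T C-c_0D^2+\eta\sym(WD)\preceq C\T C+\tfrac\varepsilon2H_1 .
\]
Set $F_0=-\frac12H_1^{-1}C\T$ and $A_1=A+F_0C$. Then $\sym(H_1A_1)\preceq\frac\varepsilon2H_1$, so $e^{-\varepsilon t/4}e^{tA_1}$ is bounded for $t\ge0$.

Next, for a constant $\zeta>0$, define
\[
H=\int_0^\infty e^{-\varepsilon t}e^{tA_1\T}(C\T C+\zeta I)e^{tA_1}dt,\qquad F''=H^{-1}C\T,\qquad F'=F_0+\tfrac12F'' .
\]
We have $Ce^{tA_1}=Q\T e^{t(DW+DF_0Q\T)}D$. Lemma~\ref{le:obs} therefore gives $H\succeq c(D^2+\zeta I)$, with $c$ independent of $\zeta$. Also $\sym(HA_1)=\varepsilon H-C\T C-\zeta I$, so
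\[
\sym\big(H(A+F'C)\big)=\varepsilon H-\zeta I .
\]
Multiply by $H^{-1}$, take the trace, and use $\tr A=0$ and (R1). This gives $2\tr F'C=\varepsilon-\zeta\tr H^{-1}\ge\varepsilon-\zeta\kappa/c$. We fix $\zeta$ so that the last expression is positive. Then $H$ is bounded and uniformly positive definite, and $\tr F''C\ge c$ by (R3). Thus $\rho=\Tr F'C/\Tr F''C$ is positive and bounded, and $F=F'-\rho F''$ satisfies
\begin{equation}\label{eq:F}
\Tr FC=0,\qquad \sym\big(H(A+FC)\big)\preceq\varepsilon H .
\end{equation}

Assign each column index to one group that contains it. This splits $FC=\sum_aF_aC_a$, where each $F_a$ is $N\times m$ and consists of columns of $F$ and zeros. The $m\times m$ matrix $B(F)=\sum_aC_aF_a$ has trace $\Tr FC$. Define $B(F')$ and $B(F'')$ in the same way. They depend on $(W,Q,D)$ but not on the $U_j$. Our last condition is a form of Dixmier averaging.
\begin{itemize}
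\item[(R5)] For $B\in\{B(F'),B(F'')\}$ and all $p\ge1$, $\ \big\|\frac1p\sum_{j\le p}U_jBU_j\T-(\tr B)I\big\|\le\kappa\|B\|p^{-1/4}$.
\end{itemize}
A case satisfying (R1)--(R5) is \emph{regular}.

\subsection*{5. Feedback generated by modulation}

Consider bounded matrix-valued functions on the set of all regular cases, with dimensions that depend only on $N$. Their norm is the supremum of the operator norm over all cases and all $N$. Call such a function \emph{fixed} if it is a Borel function of the circuit alone, so that it does not depend on $D$. Let $\cA$ be the closure of the finite sums of products of $D$ and fixed matrices. Its square elements of a given size form a Banach algebra. It is closed under transposition, exponentials, norm-convergent integrals, and inversion of uniformly positive definite elements. Hence $F',F''\in\cA$. By (R5), $\rho I_m\in\cA$, and so $F_a\in\cA$ for every $a$.

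Call a fixed $N\times N$ matrix $X$ \emph{silent} if $X=XQQ\T$ and its diagonal is zero. Let $\mathcal G$ be the closure of the set of products
\begin{equation}\label{eq:prod}
e^{X_1D}\cdots e^{X_qD},\qquad X_j\text{ silent},\quad X_1+\dots+X_q=0,
\end{equation}
and let $\fg=\{Y\in\cA: e^{tY}\in\mathcal G\text{ for all }t\in\mathbb R\}$. In any Banach algebra,
\[
e^{Y+Y'}=\lim_j\big(e^{Y/j}e^{Y'/j}\big)^j,\qquad e^{[Y,Y']}=\lim_j\big(e^{Y/j}e^{Y'/j}e^{-Y/j}e^{-Y'/j}\big)^{j^2}.
\]
So $\fg$ is a closed Lie algebra, and it contains $[XD,X'D]$ for all silent $X,X'$. Since $\mathcal G$ is invariant under conjugation by $e^{tXD}$, we also have $[\fg,XD]\subset\fg$.

\begin{lemma}\label{le:nil}
If $Y\in\cA$ is $N\times m$ and $C_aY=0$, then $YC_a\in\fg$.
\end{lemma}

\begin{proof}
Put $G=C_aQ_a$ and $L=Q_aG^{-1}$, so that $C_aL=I$. Call a fixed $N\times m$ matrix $Z$ \emph{admissible} if $ZQ_a\T$ is silent. For fixed antisymmetric $M$, the matrices $Q_aM$ and $E_bQ_aM$ are admissible. Let $\Omega$ be a fixed antisymmetric orthogonal $m\times m$ matrix. Let $\mathcal Y$ be the closed space of $Y\in\cA$ with $C_aY=0$ and $YC_a\in\fg$.

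\emph{Step 1: $(I-LC_a)Z\in\mathcal Y$ for admissible $Z$.}
Put $Z_*=Q_a\Omega/\bar d$ and $\Gamma=G\Omega/\bar d$. Then $Z_*=L\Gamma$, and $\|\Gamma-\Omega\|\le1/4$ by (R3). On the $N\times m$ elements of $\cA$ define $\mathcal T(Z)=Z\Gamma-Z_*C_aZ$, so that $[ZC_a,Z_*C_a]=\mathcal T(Z)C_a$. For admissible $Z$ and any real polynomial $p$ with $p(0)=0$, it follows that $p(\mathcal T)(Z)\,C_a\in\fg$.

Every $N\times m$ element splits uniquely as $Y+LB$ with $C_aY=0$, and
\[
\mathcal T(Y+LB)=Y\Gamma+L(B\Gamma-\Gamma B).
\]
In the complexified algebra, the spectrum of $\Gamma$ lies within $1/4$ of $\{\pm i\}$. The same is then true of $\mathcal T$ on the first summand. Left and right multiplications commute, so on the second summand the spectrum of $\mathcal T$ lies within $1/2$ of $\{0,\pm2i\}$. These five closed discs are disjoint. By Runge's theorem there are polynomials $p_j$ converging uniformly to $1$ near the first two discs and to $0$ near the other three. They can be taken real, with $p_j(0)=0$. By the holomorphic functional calculus, $p_j(\mathcal T)(Z)\to(I-LC_a)Z$.

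\emph{Step 2: $\mathcal Y$ is invariant under right multiplication by every $m\times m$ element of $\cA$.}
For $Y\in\mathcal Y$ and admissible $Z$, we have $[YC_a,ZC_a]=Y(C_aZ)C_a$. So $\mathcal Y\cB\subset\mathcal Y$, where $\cB$ is the closed unital algebra generated by the matrices $C_aZ$. We show that $\cB$ contains every $m\times m$ element.

It contains $GM$ for every fixed antisymmetric $M$. If $M$ has a bounded inverse, then $GM$ is similar, through $G^{1/2}$, to an antisymmetric matrix with singular values bounded above and below. Then $(GM)^{-1}$ is a uniform limit of real polynomials in $GM$, and $M^{-1}M'=(GM)^{-1}GM'\in\cB$ for every fixed antisymmetric $M'$. Every fixed antisymmetric $M$ is a difference $(M+s\Omega)-s\Omega$ of two boundedly invertible ones. Therefore $MM'\in\cB$ for all fixed antisymmetric $M,M'$. In $3\times3$ block form, with matrix units $e_{ij}$ and any fixed $\Theta$,
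\[
(e_{12}\otimes\Theta-e_{21}\otimes\Theta\T)\,\big((e_{23}-e_{32})\otimes I\big)=e_{13}\otimes\Theta .
\]
Permuting the indices and multiplying shows that $\cB$ contains every fixed $m\times m$ matrix. It then also contains $Q_a\T DE_bQ_a=(C_aE_bQ_a\Omega)\Omega^{-1}$. By (R4) there are fixed matrices $S_b$ with $E_bQ_aS_b=E_b$, and hence
\[
D=\sum_bS_b\T\,(Q_a\T DE_bQ_a)\,S_b .
\]
Substituting this for each factor $D$ shows that every $m\times m$ product of $D$ and fixed matrices lies in $\cB$.

\emph{Step 3.} If $C_aY=0$, then $Y=(I-LC_a)Y=\sum_b\big[(I-LC_a)E_bQ_a\Omega\big]\big[\Omega^{-1}S_bY\big]$. This lies in $\mathcal Y$ by Steps 1 and 2.
\end{proof}

\begin{lemma}\label{le:FC}
The feedback in Eq.~\eqref{eq:F} satisfies $FC\in\fg$.
\end{lemma}

\begin{proof}
For $m\times m$ elements $B$, let $\lambda_a(B)$ be the class of $Q_a(C_aQ_a)^{-1}BC_a$ modulo $\fg$. This is a bounded linear map into the quotient Banach space. By Lemma~\ref{le:nil}, the class of any $ZC_a$ with $Z\in\cA$ is $\lambda_a(C_aZ)$.

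For $a\ne1$, (R3) provides $L',L''\in\cA$ with $C_1L'=C_aL''=I$ and $C_aL'=C_1L''=0$. By Lemma~\ref{le:nil}, both $L'BC_a$ and $L''B'C_1$ lie in $\fg$. So does their commutator $L'BB'C_1-L''B'BC_a$, which means that $\lambda_1(BB')=\lambda_a(B'B)$. Thus all the $\lambda_a$ equal one map $\lambda$, and $\lambda(U_jBU_j\T)=\lambda(B)$.

The class of $FC$ is $\lambda(B(F))$, where $B(F)=B(F')-\rho B(F'')$ has trace zero. By (R5), the averages of $U_jB(F)U_j\T$ tend to zero in $\cA$. Hence $\lambda(B(F))=0$.
\end{proof}

\subsection*{6. From the feedback to periodic weights}

By Eq.~\eqref{eq:F}, the matrix $e^{T(A+FC)}$ has norm at most $e^{\varepsilon T/2}$ with respect to the vector norm $\|H^{1/2}x\|$. This norm is uniformly equivalent to the Euclidean one. By Lemma~\ref{le:FC}, $e^{T(A+FC)}$ is a limit in $\cA$ of elements $(e^{TA/p}g)^p$, where $g$ has the form~\eqref{eq:prod}.

In such an element, replace each factor $e^{X_jD}$ by $e^{\delta(W+X_j/\delta)D}$, and each factor $e^{TA/p}$ by $e^{(T/p-q\delta)A}$. The resulting error tends to zero in $\cA$ as $\delta\to0$. The new product is the time-$T$ propagator of $\dot x=W(t)Dx$, where $W(t)$ takes the values $W$ and $W+X_j/\delta$. We fix $p$, $g$ and $\delta$ so that its norm with respect to $\|H^{1/2}x\|$ is at most $e^{\varepsilon T}$ in every regular case.

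These choices are made once for all $N$, and $W(t)$ depends only on the circuit. It is bounded and has zero diagonal. Its mean is $W$ because $\sum_jX_j=0$, and $W(t)-W$ vanishes on $\ker Q\T$. Extending it periodically and restoring the leak $-I$ gives the bound in Theorem~\ref{th:main}(iii).

\subsection*{7. Regularity of random patterns}

Take $W=W^*$, let $Q$ be a uniformly random orthonormal basis of $\operatorname{range}\Pi$, and let the $U_j$ be independent Haar matrices. To finish the proof of Theorem~\ref{th:main}, we show that for a suitable $\kappa$, with probability tending to one, all $P$ cases $D=D_\mu$ are regular.

Let $X$ be a $q\times p$ matrix with independent centered complex entries of unit variance, with uniformly bounded moments of each order, and let $\delta\le p/q\le1-\delta$. We use the following consequences of Theorems~2.5 and~2.10 and Remark~2.11 of Ref.~\cite{bekyy}. Each fails with probability smaller than any power of $1/q$.
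\begin{itemize}
\item The singular values of $X/\sqrt q$ lie between two positive constants.
\item For fixed $\eta>0$ and deterministic unit vectors $u,u'$, $\ \eta\,u^*(XX^*/q+\eta)^{-1}u'=m_\eta\,u^*u'+o(1)$. Here $m_\eta\ge1-p/q$ is the Marchenko--Pastur average of $\eta/(x+\eta)$.
\end{itemize}
Taking $\eta$ small, every unit vector in a given deterministic plane has squared distance at least $\delta/2$ from the range of $X$. So if $B$ is deterministic, with at most two columns and singular values of order $\sqrt q$, then
\begin{equation}\label{eq:rm}
\|Xa+Bw\|\asymp\sqrt q\,(\|a\|+\|w\|)\qquad\text{for all }a,w .
\end{equation}

\emph{Condition (R1).} Note that $\av v\ne0$, by (A2) at $z=0$. Applying Eq.~\eqref{eq:rm} to the centered patterns and their mean gives
\[
\|Ra\|\asymp\|Va\|\asymp\sqrt N\,(\|a\|+|\mathbf 1\T a|).
\]
So $VR^\dagger$ is bounded and its kernel is $\operatorname{range}\Pi$. In particular the circuit is a function of $VR^\dagger$ and of independent randomness. The same estimate holds for $R$ with one block of at most $(1-\alpha)N/2$ rows deleted. This gives $\|E_bRR^\dagger\|^2\le1-c$, that is,
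\begin{equation}\label{eq:block}
E_b\Pi E_b\succeq cE_b .
\end{equation}
Hence the $\gamma_i$ in Eq.~\eqref{eq:Wstar} are bounded, and so is $W^*$. Averages of $N$ independent copies of a variable with all moments finite deviate from their mean by a fixed amount with probability $O(N^{-2})$. Thus $\tr D_\mu^{-2}$ is bounded simultaneously for all $\mu$.

\emph{Condition (R2).} It suffices to treat $z$ in a bounded disc. Condition on pattern $\mu$, and write $\mathbf r,\mathbf v,\mathbf d$ for its rates, voltages and gains. Let $\tilde R,\tilde V$ be the other patterns after centering. For $a=(a_\mu,a')$,
\[
(zR-D_\mu V)a=(z\tilde R-D_\mu\tilde V)a'+(\mathbf 1\T a')\big(z\av r\mathbf 1-\av v\mathbf d\big)+a_\mu\big(z\mathbf r-D_\mu\mathbf v\big).
\]
Keep only the rows with $d_i\ge d_0$. We choose $d_0>0$ so that $\Pr(d\ge d_0)>\alpha$, and so that the Gram matrix of the two variables in (A2), restricted to $\{d\ge d_0\}$, is uniformly positive definite on the disc. This is possible by compactness. The empirical fractions and Gram matrices converge simultaneously for all $\mu$. In each retained row, the entries of $z\tilde R-D_\mu\tilde V$ have a common variance, which lies between two positive constants because $S$ is nonsingular. After normalizing the rows, Eq.~\eqref{eq:rm} gives
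\[
\|(z-D_\mu W^*)Ra\|=\|(zR-D_\mu V)a\|\ge c\|Ra\| .
\]
A union bound over $\mu$ and over a net of mesh $c/2$ extends this, with constant $c/2$, to all $\mu$ and $z$. Writing $y=Ra+\Pi y$ yields (R2).

\emph{Conditions (R3) and (R4).} We use two standard consequences of concentration on the sphere and a net argument \cite{vershynin}. Let $O$ be a uniformly random orthonormal $q\times p$ frame. With probability $1-O(e^{-cp})$, a given symmetric matrix $M$ satisfies $\|O\T MO-(\tr M)I\|\le c^{-1}\|M\|\sqrt{p/q}$. With the same probability, $\|O\T y\|\ge\frac12\sqrt{p/q}\,\|y\|$ on a given subspace of dimension at most $cp$.

The projection $\Pi$ differs by rank one from a projection independent of pattern $\mu$. Hoeffding's inequality therefore gives $\Tr(\Pi D_\mu)/(N-P)=\bar d+o(1)$ for all $\mu$. The first fact now gives (R3) for $m=6\lfloor\delta N\rfloor$ with $\delta$ small. The second fact and Eq.~\eqref{eq:block} give (R4), for a bounded number of blocks of size at most $cm$.

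\emph{Condition (R5).} Condition on everything except the $U_j$. For unit vectors $x,y$, the variable $x\T U_jBU_j\T y$ has mean $(\tr B)\,x\T y$. By concentration on $SO(m)$ \cite{vershynin}, it is sub-Gaussian at scale $O(\|B\|/\sqrt m)$. Using $1/4$-nets for $x$ and $y$, the inequality in (R5) fails for a given $p$ with probability at most $2\cdot81^me^{-c\kappa^2m\sqrt p}$, with $c$ an absolute constant. For large $\kappa$, the sum over $p$ and $\mu$ tends to zero. This completes the proof of Theorem~\ref{th:main}. \qed

\appendix
\section*{Appendix: Proof of Theorem~\ref{th:need}}

The symbols introduced in the Methods are reused here with new meanings. We regard $\mathbb R^{2N}$ as $N$ planes, one for each neuron, with coordinates $S^{-1/2}(r_i,v_i)\T$. Subscripts refer to the corresponding blocks, and $|\cdot|$ is the Frobenius norm of a block. For a gain matrix $D$, let $\mathcal L(D)$ be the $N\times2N$ block-diagonal matrix with blocks $\ell_i\T=\ell(d_i)\T$, and put $\Lambda(D)=\mathcal L\T\mathcal L$. A \emph{fresh} $D$ has the law of $D_1$ and is independent of the patterns.

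\subsection*{Two uniform estimates}

The first estimate compares stored gains with fresh ones. Its proof uses the mutual-information approach to generalization \cite{russo,xu}.

\begin{lemma}\label{le:gen}
For an orthogonal projection $\Psi$ of rank $N$ on $\mathbb R^{2N}$, let $\phi_\Psi(D)=\frac1N\Tr(\Psi\Lambda(D))^k$. For each $k$,
$\sup_\Psi\big|\frac1P\sum_\mu\phi_\Psi(D_\mu)-\E_D\phi_\Psi(D)\big|\to0$ in probability, where $D$ is fresh.
\end{lemma}

\begin{proof}
Let $\Psi$ be a measurable maximizer. For $j\le k$ put $Y_j=\Psi+sG_j$, where the $G_j$ have independent $\mathcal N(0,1/N)$ entries. Let $\phi_Y(D)=\frac1N\Tr\prod_j(Y_j\Lambda(D))$.

Fix $\delta>0$. For given $\Psi$ and $D$, replace the factors $\Psi$ by $Y_j$ one at a time. Each change is conditionally a centered Gaussian, with variance $O(N^{-2})$ when the earlier $G_j$ have norm at most $10$. So $|\phi_Y-\phi_\Psi|>\delta$ has probability at most $e^{-N}$ for large $N$. Changing one gain changes $\phi_\Psi$ by $O(1/N)$, so McDiarmid's inequality applies to $\phi_\Psi$. For independent fresh $D,D'$, the event $|\phi_Y(D)-\phi_Y(D')|>4\delta$ therefore has probability at most $e^{-cN}$ for large $N$, with $c$ independent of $s$.

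By the entropy inequality, the same event with $D_\mu$ in place of $D$ has probability at most $(\mathcal I(Y;D_\mu)+\ln2)/(cN)$, where $\mathcal I$ is mutual information. Independence of the $D_\mu$ and the Gaussian channel bound give
\[
\sum_\mu\mathcal I(Y;D_\mu)\le\mathcal I(Y;\Psi)\le\frac{kN^2}{2s^2}.
\]
So the expected fraction of $\mu$ with $|\phi_\Psi(D_\mu)-\E_D\phi_\Psi(D)|>7\delta$ is $O(s^{-2})+o(1)$. Let $s\to\infty$ and then $\delta\to0$.
\end{proof}

Let $X$ be the $2N\times P$ matrix of centered patterns in these coordinates, divided by $\sqrt N$. Let $\Sigma$ be block diagonal with rank-one orthogonal projections $\Sigma_i$ as its blocks. For $\eta>0$ put
\[
H=\big(X\T(\Sigma+\eta I)X+\eta I\big)^{-1},\qquad A=A(\Sigma)=XHX\T .
\]
Then $0\preceq A\preceq I/\eta$ and $\Sigma A\Sigma\preceq I$.

\begin{lemma}\label{le:unif}
There is $\beta=\beta(\eta)>0$, tending to $\alpha/(1-\alpha)$ as $\eta\to0$, such that
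$\sup_\Sigma\frac1N\sum_i\max_j\big|A_{ij}-\delta_{ij}\,\beta(I+\beta\Sigma_i)^{-1}\big|\to0$ in probability.
\end{lemma}

\begin{proof}
First fix $\Sigma$ and let $y=\Tr H/N$. For $J=\{i,j\}$, define $H^J$ without the rows $X_J$. A second-moment computation and a rank bound give $X_JH^JX_J\T=yI+o(1)$ in probability. By Woodbury's identity, $A_{ij}=\delta_{ij}\big((y^{-1}+\eta)I+\Sigma_i\big)^{-1}+o(1)$. The identity $P=\eta\Tr H+\Tr(\Sigma+\eta I)A$ then reads
\[
\alpha=\eta y+\frac{(1+\eta)y}{1+(1+\eta)y}+\frac{\eta y}{1+\eta y}+o(1).
\]
The right side is strictly increasing in $y$, so $y$ converges to the unique root $y_\eta$. Put $\beta=(y_\eta^{-1}+\eta)^{-1}$, which has the stated limit, and $A^0=\beta(I+\beta\Sigma)^{-1}$. We have shown that $\E A_{ij}-A^0_{ij}\to0$ uniformly in $i,j,\Sigma$.

Let $\Theta$ be a signed partial permutation matrix and $f(X)=\Tr\Theta A$. The matrices $H$, $XH$ and $A$ are bounded for every $X$. So $f$ has gradient of norm $O(\sqrt N)$ and Hessian of norm $O(1)$. Condition on all entries of $X$ being at most $N^{-2/5}$ in size. This event has probability $1-o(1)$. The conditioning preserves the independence of the pairs $X_{i\mu}\in\mathbb R^2$ and changes $\E f$ by $o(N)$. The squares of the largest decreases of $f$ obtainable by changing one pair then sum to at most $\nu=O(N^{2/5})$. Theorem~6.7 of Ref.~\cite{blm} gives $\Pr(f>\E f+\delta N)\le e^{-\delta^2N^2/2\nu}$.

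This permits a union bound over the $e^{O(N\log N)}$ choices of $\Theta$ and of $\Sigma$ in a $1/N$-net. Since $A$ is Lipschitz in $\Sigma$, we get $\sup_{\Theta,\Sigma}\Tr\Theta(A-A^0)=o(N)$. Finally, $A-A^0$ is bounded, so each row and column has $O(1)$ entries larger than a given constant. If order $N$ rows had such an entry, these entries would contain a matching of size of order $N$, contradicting the last bound.
\end{proof}

\subsection*{Reduction to constant weights}

Choose events of probability tending to one on which the errors in both lemmas tend to zero, for all $k$ and all rational $\eta$. If the theorem fails, there is a sequence of pattern sets in these events, with weights and times $s$, for which the left side of Eq.~\eqref{eq:need} is $o(\sqrt N)$. Fix this sequence and put $W=\bar W_s$, which is feasible.

Let $J_\mu=-I+WD_\mu$. Duhamel's formula and an integration by parts give $\|\Phi_\mu(s+t_*,s)-e^{t_*J_\mu}\|\Fr=o(\sqrt N)$, uniformly in $\mu$. Since $\|\Phi_\mu(s+t_*,s)\|\le1/4$, the matrix $e^{t_*J_\mu}-I=J_\mu\int_0^{t_*}e^{uJ_\mu}du$ has $o(N)$ singular values below $1/2$. So $J_\mu$ has $o(N)$ singular values below a positive constant. The same holds for $I-D_\mu W$, by the two block-triangular factorizations of $\left(\begin{smallmatrix}I&D_\mu\\W&I\end{smallmatrix}\right)$.

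Let $B$ be a $2N\times N$ orthonormal basis of the graph $\{\mathbf v=W\mathbf r\}$, and put $M=\mathcal L(D)B$. This matrix equals $I-DW$ up to boundedly invertible factors on either side. Apply Lemma~\ref{le:gen} with $\Psi=BB\T$ and use polynomial approximation. For some $c_0>0$ and $\chi(x)=(1-x/c_0)_+$, we obtain
\begin{equation}\label{eq:chi}
\E\|\chi(M\T M)\|\Fr^2=o(N).
\end{equation}
From here on the only randomness is that of a fresh $D$. We write $\E_i$ for the average over $d_i$. In an expression indexed by $i$, a prime means that $d_i$ has been resampled. We write $a_i\approx b_i$ if $\sum_i\E|a_i-b_i|^2=o(N)$, and use the same sign for whole matrices.

\subsection*{Dependence on one gain}

Let $G=\psi(M\T M)M\T$ with $\psi(x)=1/\max(x,c_0)$. Then $\|G\|\le c_1$ for a constant $c_1$, and $GM\approx I\approx MG$ by Eq.~\eqref{eq:chi}. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so changing one gain changes $G$ by $O(1)$ in that norm. Put
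\[
g_i=Ge_i,\qquad x_i=B_ig_i\in\mathbb R^2,\qquad Z=G\mathcal L,\qquad Z_i=g_i\ell_i\T,\qquad \bar Z_i=\E_iZ_i,\qquad\cE=Z-\bar Z .
\]

We claim that
\begin{equation}\label{eq:mob}
g_i\approx(\ell_i'\cdot x_i)\,g_i' .
\end{equation}
Indeed $Mg_i\approx e_i$, and $M'$ differs from $M$ only in row $i$. So $M'g_i\approx(\ell_i'\cdot x_i)e_i$. Applying $G'$, it remains to show $\chi(M'^{\mathsf T}M')g_i\approx0$. Now $g_i=\psi(M\T M)B_i\T\ell_i$, and $M\T M-M'^{\mathsf T}M'=B_i\T(\ell_i\ell_i\T-\ell_i'\ell_i'^{\mathsf T})B_i$. For a polynomial $p$, the matrix $p(M\T M)B_i\T$ is therefore a finite sum of terms $(M'^{\mathsf T}M')^jB_i\T$ times bounded $2\times2$ matrices. Also $\chi(M'^{\mathsf T}M')B_i\T\approx0$ by Eq.~\eqref{eq:chi}, because $M'$ has the law of $M$. Approximating $\psi$ uniformly on $[0,1]$ by $p$ proves Eq.~\eqref{eq:mob}.

Since $|g_i|\ge|Mg_i|\approx1$, Eq.~\eqref{eq:mob} gives $|\ell_i'\cdot x_i|\ge1/(2c_1)$ with probability $1-o(1)$, on average over $i$. The vector $\ell_i'$ is independent of $x_i$, its support is a compact arc shorter than a half circle, and $\ell_i\cdot x_i\approx1$. Hence, with probability $1-o(1)$ on average, $x_i$ lies in
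\[
\mathcal X=\{x:\ |x|\le c_1,\ \ \ell\cdot x\ge1/(4c_1)\text{ for all $\ell$ in the arc}\}.
\]
On $\mathcal X$ put $\xi(x)=\av{\ell/(\ell\cdot x)}$. By Eq.~\eqref{eq:mob}, $Z_i'\approx g_i\ell_i'^{\mathsf T}/(\ell_i'\cdot x_i)$ and $\bar Z_i\approx g_i\,\xi(x_i)\T$, where the right sides are set to zero if $x_i\notin\mathcal X$. Cauchy--Schwarz and Eq.~\eqref{eq:abar} give $|\xi(x)|^2\le\bar\alpha\av{(\ell\cdot x)^{-2}}$. Therefore
\begin{equation}\label{eq:up}
\E\|\bar Z\|\Fr^2\le\bar\alpha\,\E\|Z\|\Fr^2+o(N).
\end{equation}

The polar angle of $\xi(x)$ is Lipschitz on $\mathcal X$. Extend it to a Lipschitz function on $\mathbb R^2$, and let $\Sigma_i$ be the projection onto the direction that it assigns to $x_i$. Then $\bar Z\Sigma\approx\bar Z$, and changing one gain changes $\Sigma$ by $O(1)$ in Frobenius norm. The direction of $\xi(x)$ is invariant under positive scaling of $x$, so Eq.~\eqref{eq:mob} also gives $\Sigma_i\approx\Sigma_i'$.

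\subsection*{The opposite inequality}

What follows is a fluctuation bound in the spirit of the de Almeida--Thouless condition \cite{at}. Fix a rational $\eta>0$, and put $A=A(\Sigma)$ and $U=I+\beta\Sigma$. From $A-A'=A(\Sigma'-\Sigma)A'$ and Lemma~\ref{le:unif}, the $i$th block row satisfies
\begin{equation}\label{eq:row}
|A_{i\cdot}-A'_{i\cdot}|=O\Big(\max_{j\ne i}|A_{ij}|+|\Sigma_i-\Sigma_i'|\Big)\approx0 .
\end{equation}
Let $\hat Z=ZU$ and $\Xi_i=\hat Z_i-\E_i\hat Z_i$, so that $\Xi\approx\cE U$. Since $\E_i\Xi_i=0$, Eq.~\eqref{eq:row} gives $\E\Tr\Xi AB=o(N)$. We claim also that
\begin{equation}\label{eq:off}
\sum_{i\ne j}\E\Tr\big(A_{ij}\,\Xi_j\T\Xi_i\big)=o(N).
\end{equation}

Put $\Delta_{ij}=(1-\E_i)\hat Z_j$, so that $\sum_j|\Delta_{ij}|^2=O(1)$ for every $i$ and $D$. For $i\ne j$, split $\Xi_j=(1-\E_j)\E_i\hat Z_j+(1-\E_j)\Delta_{ij}$, and split $\Xi_i$ likewise. The product of the two first terms is $(1-\E_i)(1-\E_j)[(\E_i\hat Z_j)\T\E_j\hat Z_i]$. Only the product of the two second terms survives the average $\E_i\E_j$. Hence
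\[
\E|\Xi_j\T\Xi_i|^2=O\big(\E|\hat Z_j\T\hat Z_i|^2+\E|\Delta_{ij}|^2+\E|\Delta_{ji}|^2\big),\qquad
|\E_i\E_j\,\Xi_j\T\Xi_i|\le\E_i\E_j\big(|\Delta_{ij}|^2+|\Delta_{ji}|^2\big).
\]
The first quantities sum to $O(N)$, because $\hat Z$ is bounded in operator norm. With $\bar A_{ij}=\E_i\E_jA_{ij}$, Eq.~\eqref{eq:row} gives $\sum_{i\ne j}\E|A_{ij}-\bar A_{ij}|^2=o(N)$. By Cauchy--Schwarz we may thus replace $A_{ij}$ by $\bar A_{ij}$ in Eq.~\eqref{eq:off}. The second bound shows that the resulting sum is $O(\sum_i\E\max_{j\ne i}|\bar A_{ij}|)$, which is $o(N)$ by Lemma~\ref{le:unif} and the preceding estimate. This proves Eq.~\eqref{eq:off}. Adding the diagonal terms from Lemma~\ref{le:unif},
\[
\E\Tr\Xi A\Xi\T=\beta\,\E\|\cE\|\Fr^2+\beta^2\,\E\|\cE\Sigma\|\Fr^2+o(N).
\]

The uncentered patterns lie in the graph of $W$, so $(I-BB\T)A$ has rank at most one. Since $ZB=GM\approx I$, it follows that $ZA\approx B\T A$. Now let $Y=Z-\cE U=\bar Z-\beta\cE\Sigma$. We have $Y\approx Y\Sigma$ and $\Sigma A\Sigma\preceq I$, so
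\[
\E\|Y\|\Fr^2\ge\E\Tr YAY\T-o(N)=\E\Tr(B\T-\Xi)A(B\T-\Xi)\T-o(N)\ge\E\Tr\Xi A\Xi\T-o(N).
\]
The matrices $\bar Z$ and $\cE$ are orthogonal in expectation, and $\bar Z\Sigma\approx\bar Z$. The left side is therefore $\E\|\bar Z\|\Fr^2+\beta^2\E\|\cE\Sigma\|\Fr^2+o(N)$. Thus $\E\|\bar Z\|\Fr^2\ge\beta\,\E\|\cE\|\Fr^2-o(N)$, which is the same as
\[
\E\|\bar Z\|\Fr^2\ge\frac\beta{1+\beta}\,\E\|Z\|\Fr^2-o(N).
\]
Since $\E\|Z\|\Fr^2\ge N-o(N)$, comparison with Eq.~\eqref{eq:up} gives $\bar\alpha\ge\beta/(1+\beta)$. Letting $\eta\to0$ gives $\bar\alpha\ge\alpha$, a contradiction. \qed

\end{document}
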